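# Fundamental Limits of Finite-Memory Decision Making by Correlated Time Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The laser chaos decision-maker solves bandit problems by comparing a time series with an adjustable threshold, and its accuracy depends on the autocorrelation of that series. Existing analyses fix the update rule, and the sign of autocorrelation that they favor varies with the rule and the environment. In this study, we optimize over all decision-makers with $m$ internal states. We consider the long-run error in the two-armed bandit problem whose two reward probabilities are known up to their order. For the symmetric two-level Markov signal with autocorrelation $-1\le\lambda\le1/10$, we determine the least error up to a factor independent of $m$, and hence its exact exponent. For every $\lambda\le0$, a simple threshold rule attains this exponent. In every such environment, weak negative autocorrelation raises the exponent four times as much as weak positive autocorrelation, to first order in $\lambda$. We also prove that every stationary ergodic signal that is not i.i.d. beats the classical Cover–Hellman limit, by a factor that diverges with $m$.

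## 1. Introduction

Chaotic semiconductor lasers can drive solvers of multi-armed bandit problems at GHz rates [1,2]. Such a solver compares each sample of the laser output with a threshold, selects a slot machine accordingly, and moves the threshold in response to the result. The threshold is its only memory. The signal carries no information about the rewards, yet its time-domain structure matters: the best performance in [1] was observed with negative autocorrelation.

Okada *et al.* [3] modeled this effect by a correlated random walk, in which a threshold with finitely many levels is driven by a two-level Markov signal. Negative autocorrelation was best in the three environments that they evaluated. They also proposed deriving the optimal autocorrelation from theory. Yamagami *et al.* [4] then found numerically that the same rule prefers positive autocorrelation when the reward probabilities sum to less than one. They showed that it is insensitive to autocorrelation when the sum equals one. Kim [5] found that the preferred sign also depends on the update law.

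However, results for a particular rule cannot separate the value of the signal from the defects of the rule. To measure the signal itself, one must optimize over the rule. This is meaningful only with limited memory, because an unrestricted decision-maker can generate the signal internally.

For independent and identically distributed (i.i.d.) randomization, the optimization was carried out by Hellman and Cover [6,7]. The least error with $m$ states is $1/(1+\ell^{m-1})$, where $\ell$ is the largest likelihood ratio of one play. At the other extreme, an exact unbounded clock lets three states test two hypotheses with vanishing error [8,9]; see [10] for a survey. Geiger *et al.* [11] constructed more accurate $m$-state rules for an agent that also sees its previous action and reward. To our knowledge, the optimum for a prescribed correlated signal such as that of [3] has not been determined.

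In this study, we find the optimal error exponent for the signal of [3] when $-1\le\lambda\le1/10$. We also show that, among stationary ergodic signals, the Cover–Hellman limit holds for all $m$ only in the i.i.d. case. Our lower bounds start from the idea in [6] of ordering states by likelihood ratio and balancing probability flows. Applied directly to the joint process of state and signal, that idea gives a bound that does not depend on $\lambda$. The main work is to obtain the sharp dependence.

Section 2 defines the model and states the results. Section 3 constructs decision-makers that benefit from correlation. Section 4, the central part of the paper, proves the lower bounds. Section 5 evaluates the consequences for the choice of autocorrelation and for decision time, and Section 6 concludes.

## 2. Finite-Memory Decision Maker: Model and Main Results

Fix $0<p'<p<1$. The reward probabilities of slot machines A and B are $(P_A,P_B)=(p,p')$ in environment $\theta=1$ and $(p',p)$ in environment $\theta=0$. Put
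$$a=\min(1-p,\,p'),\quad \Delta=p-p',\quad b=a+\Delta,\quad \ell=b/a,\quad L=\log\ell .$$
Then $a+b\le1$. The sets $\{p,p'\}$ and $\{1-p,1-p'\}$ are $\{a,b\}$ and $\{1-a,1-b\}$ in some order.

The signal $s(t)$ is a real stationary process, independent of $\theta$ and of the slot machines. An *$m$-state decision-maker* has a state $M(t)\in\{1,\dots,m\}$ and repeats two steps.

1. It selects a machine, with probabilities depending on $M(t)$ and $s(t)$.
2. It draws $M(t+1)$, with probabilities depending on $M(t)$, $s(t)$, the selection and its result.

These probabilities do not depend on $t$ or $\theta$, but they may be tuned to $p$, $p'$ and the law of the signal. The initial state is independent of everything else.

The correct decision rate $CDR(t)$ is the probability of selecting the better machine at time $t$, averaged over the two environments. The *error* is $\limsup_T T^{-1}\sum_{t<T}(1-CDR(t))$, and $e_m$ is its infimum over all $m$-state decision-makers.

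The *two-level signal* of [3] is the stationary Markov chain on $\{+1,-1\}$ that changes sign with probability $\mu=(1-\lambda)/2$, where $-1\le\lambda<1$. For this signal we also use a stricter criterion. Take the long-run frequency of wrong selections conditional on the environment and on the current signal level, and take the worst of the four cases. Its infimum is denoted by $e_m^*$. Define
$$\rho=\rho(\lambda)=\begin{cases}\ell\,\dfrac{1-\lambda+2\lambda a}{1-\lambda+2\lambda b}, & \lambda\le0,\\[3mm] \ell\,\sqrt{\dfrac{1-\lambda+\lambda b}{1-\lambda+\lambda a}}, & \lambda>0.\end{cases}\tag{1}$$

**Theorem 1.** *Consider the two-level signal, and let $m\ge2$.*

*(i) If $-1\le\lambda\le0$, then*
$$\frac1{1+\ell\rho^{m-1}}\le e_m\le e_m^*=\frac1{1+\ell\rho^{m-2}} .$$
*The threshold rule of Section 3 approaches the right-hand side.*

*(ii) If $0<\lambda\le1/10$, then*
$$\frac1{1+\rho^{m}}\le e_m\le\frac1{1+\ell\rho^{m-2}} .$$

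*(iii) For all $0<\lambda<1$, the upper bound in (ii) holds, and $e_m\ge1/(1+\ell\bar\rho^{\,m-1})$ with $\bar\rho=\ell(1-\lambda+2\lambda b)/(1-\lambda+2\lambda a)$.*

*In particular, $-m^{-1}\log e_m\to\log\rho(\lambda)$ for $-1\le\lambda\le1/10$.*

**Theorem 2.** *Let the signal be stationary and ergodic.*

*(i) If it is i.i.d., then $e_m=1/(1+\ell^{m-1})$ for $m\ge2$.*

*(ii) If it is not i.i.d., then $\ell^me_m\to0$ as $m\to\infty$.*

*(iii) If it is Gaussian with autocorrelation function $\lambda^{|t|}$, where $0<|\lambda|<1$, then $e_3=0$.*

Part (i) of Theorem 2 is the result of Cover and Hellman [7], included for comparison.

We record one identity for the two-level signal. The pairs $(M(t),s(t))$, called *nodes*, form a Markov chain with transition matrix $FK$. Here $F$ updates the state and keeps the signal, $K=(1-\mu)I+\mu J$, and $J$ reverses the signal. Since $K((1-\mu)I-\mu J)=\lambda I$, every stationary row vector $\pi$ satisfies $\lambda\pi F=(1-\mu)\pi-\mu\pi J$. Thus
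$$\pi J=\pi\big((1-\varepsilon)I+\varepsilon F\big),\qquad \varepsilon=|\lambda|/\mu\in[0,1],\qquad\text{if }\lambda\le0,\tag{2}$$
$$\pi(F-I)+c\,\pi(J-I)=0,\qquad c=\mu/\lambda,\qquad\text{if }\lambda>0.\tag{3}$$
In these terms, $\rho=\ell(1-\varepsilon a)/(1-\varepsilon b)$ for $\lambda\le0$. For $\lambda>0$, we have $\rho^2=\ell^2(2c+b)/(2c+a)$ and $\bar\rho=\ell(c+b)/(c+a)$.

## 3. Effectiveness of Correlated Time Series: Two Constructions

A *test for A* is a single play, defined as follows. If $p+p'\ge1$, play B and call the test positive if B fails. If $p+p'<1$, play A and call the test positive if A wins. A *test for B* is defined by exchanging the machines. Let $\kappa'$ and $\kappa$ be the probabilities that tests for A and for B, respectively, are positive. Then $(\kappa',\kappa)=(b,a)$ if $\theta=1$, and $(a,b)$ if $\theta=0$.

**The threshold rule**

In a state $1<i<m$, select A if $s(t)=+1$ and B otherwise, as in [3]. This is a test for A at one signal level, denoted by $\downarrow$, and a test for B at the other, denoted by $\uparrow$. A positive test for A decrements the state, a positive test for B increments it, and a negative test leaves it unchanged.

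At the two edges, act in the same way with probability $\delta$, without leaving the range. Otherwise stay, selecting A in state $1$ and B in state $m$. The slow exit from the edges is taken from [6,7]. The rule needs to know only whether $p+p'\ge1$.

*Proof of the upper bound in Theorem 1(i).* Let $\kappa_i'$ be the probability of a decrement at $(i,\downarrow)$, and $\kappa_i$ that of an increment at $(i,\uparrow)$. They equal $\kappa'$ and $\kappa$, except that $\kappa_1=\delta\kappa$, $\kappa'_m=\delta\kappa'$ and $\kappa_1'=\kappa_m=0$. Balance between neighboring states gives
$$\pi(i,\uparrow)\kappa_i=\pi(i+1,\downarrow)\kappa'_{i+1}.$$
Substituting this into the $(i,\downarrow)$ component of equation (2) gives
$$\pi(i,\uparrow)(1-\varepsilon\kappa_i)=\pi(i,\downarrow)(1-\varepsilon\kappa_i').$$
These equations determine $\pi$, and
$$\frac{\pi(1,\uparrow)}{\pi(m,\downarrow)}=\Big(\frac{\kappa'}{\kappa}\Big)^{m-1}\Big(\frac{1-\varepsilon\kappa}{1-\varepsilon\kappa'}\Big)^{m-2}.$$
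This ratio is $\ell\rho^{m-2}$ for $\theta=1$ and its reciprocal for $\theta=0$. As $\delta\to0$, the interior has probability $O(\delta)$, and $\pi(i,\uparrow)/\pi(i,\downarrow)\to1$ at both edges. Hence all four conditional errors tend to $1/(1+\ell\rho^{m-2})$. ∎

**The one-way rule**

The second construction applies to any signal. The time spent in a state depends on the environment, and a correlated signal reveals something about that time.

Let $Q_\kappa$ be the law of the thinned signal $(s(\tau_0),s(\tau_1),\dots)$. Here $\tau_0=0$, and the gaps are independent of each other and of the signal, with $\Pr(\tau_i-\tau_{i-1}=t)=\kappa(1-\kappa)^{t-1}$ for $t\ge1$.

**Lemma 1.** *Let the signal be stationary and ergodic, and let $r=m-2\ge0$. For Borel sets $G_0,\dots,G_r$, let $G$ be the event that $s(\tau_i)\in G_i$ for $0\le i\le r$. If $Q_a(G)$ and $Q_b(G)$ are positive, then*
$$e_m\le\Big(1+\ell^{m-1}\sqrt{Q_a(G)/Q_b(G)}\Big)^{-1}.$$

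*Proof.* Name the states $\mathrm B,1,\dots,r,\mathrm A$, and identify A with $r+1$. Fix $\gamma>0$, $0<\eta\le1/2$ and a small $\delta>0$.

- In state B, test for A with probability $\delta$, and otherwise play B. Move to state 1 if a test is made, it is positive, and $s(t)\in G_0$.
- In state $1\le i\le r$, test for A with probability $\eta$, and move to $i+1$ if the test is positive and $s(t)\in G_i$. With probability $1-\eta$, test for B instead, and move to B if that test is positive.
- In state A, test for B with probability $\delta\gamma\eta^r$, and move to B if the test is positive. If no test is made, play A.

In all other cases the state is unchanged.

Given the whole signal, let $h_t$ be the probability that a test made in state B at time $t$ leads to A before the state is B again. This is a fixed function of $(s(t),s(t+1),\dots)$, so $h_t$ is stationary and ergodic. The probability of staying in an intermediate state is at most $1-\kappa/2$ and tends to $1-\kappa$ as $\eta\to0$. Summing over the times of the $r$ later advances, dominated convergence gives
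$$\lim_{\eta\to0}\eta^{-r}\,\mathbb Eh_0=\kappa'(\kappa'/\kappa)^rQ_\kappa(G).\tag{4}$$

Let $A_t$ and $B_t$ indicate the states A and B. A bar denotes the expectation averaged over $0\le t<T$, and $o(1)$ refers to $T\to\infty$. Passages from B to A alternate with returns from A, so
$$\overline{B_th_t}=\gamma\eta^r\kappa\,\overline{A_t}+o(1).$$
The intermediate states are entered with frequency at most $\delta$ and left with probability at least $\kappa/2$ per step. Therefore $\overline{A_t}+\overline{B_t}\ge1-2\delta/\kappa-o(1)$.

Moreover, $B_t$ changes with frequency at most $2\delta+o(1)$. Thus $\overline{B_th_t}$ and $\overline{B_th_{t+k}}$ differ by at most $2k\delta+o(1)$. Averaging over $k<n$ gives
$$\big|\overline{B_th_t}-\overline{B_t}\,\mathbb Eh_0\big|\le2n\delta+\mathbb E\Big|\frac1n\sum_{k<n}h_k-\mathbb Eh_0\Big|+o(1).$$
Let $T\to\infty$, $\delta\to0$ and $n\to\infty$, in this order. By the ergodic theorem, the odds of selecting A tend to $\mathbb Eh_0/(\gamma\eta^r\kappa)$. By equation (4), as $\eta\to0$ these odds tend to $\ell^{m-1}Q_a(G)/\gamma$ for $\theta=1$ and to $\ell^{1-m}Q_b(G)/\gamma$ for $\theta=0$. Take $\gamma=\sqrt{Q_a(G)Q_b(G)}$. ∎

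*Proof of the upper bounds in Theorem 1(ii) and (iii).* The thinned two-level signal is a Markov chain that changes sign with probability $(1-\mathbb E\lambda^{\tau_1})/2=c/(2c+\kappa)$. Take $G_i=\{(-1)^i\}$. Then $Q_a(G)/Q_b(G)=((2c+b)/(2c+a))^{m-2}$, and Lemma 1 applies. ∎

For a general signal, we must show that the two thinning rates can be distinguished. Sequences invariant under all thinning rates are studied in [12].

*Proof of Theorem 2(ii).* Some finite quantization of the signal is not i.i.d., so we may assume a finite alphabet. Extend the signal to negative times, and let $U$ be the unitary shift on $L^2$. Put
$$\psi_\kappa(z)=\frac{\kappa z}{1-(1-\kappa)z},\qquad V_\kappa=\psi_\kappa(U).$$
Let $\varphi_0,\dots,\varphi_r$ be functions on the alphabet, regarded on the right below as functions of $s(0)$. For $0=n_0<\dots<n_r$ and $k_i=n_i-n_{i-1}$,
$$\mathbb E\prod_i\varphi_i(s(\tau_{n_i}))=\mathbb E\Big[\varphi_0V_\kappa^{k_1}\big(\varphi_1\cdots V_\kappa^{k_r}\varphi_r\big)\Big].\tag{5}$$
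We have $\psi_\kappa(1)=1$. At every other point of the unit circle, $|\psi_\kappa|<1$, and $\psi_\kappa\to0$ as $\kappa\to0$. By the spectral theorem and ergodicity, $V_\kappa^k$ converges strongly to the expectation operator as $k\to\infty$, and so does $V_\kappa$ as $\kappa\to0$. Equation (5) then shows that each $Q_\kappa$ is mixing, and that $Q_\kappa$ tends to an i.i.d. law as $\kappa\to0$.

Suppose that $Q_a=Q_b$. Thinning at rate $a/b$ maps $Q_\kappa$ to $Q_{\kappa a/b}$. Hence $Q_b=Q_{b(a/b)^n}$ for all $n$, and $Q_b$ is i.i.d. For $\kappa=b$, expression (5) therefore equals $\prod_i\mathbb E\varphi_i$ whenever all $k_i\ge1$.

The Möbius map $\psi_b$ sends the closed unit disc onto a closed disc, near which its inverse is analytic. It fixes $0$ and $1$. So there are polynomials $P_n$ with $P_n(0)=0$, $P_n(1)\to1$ and $P_n(V_b)\to U$ in norm. Replacing every $V_b^{k_i}$ in (5) by $P_n(V_b)$ gives $P_n(1)^r\prod_i\mathbb E\varphi_i$, by linearity. In the limit, $\mathbb E\prod_i\varphi_i(s(i))=\prod_i\mathbb E\varphi_i$. The signal is then i.i.d., a contradiction.

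Thus $Q_a$ and $Q_b$ are distinct ergodic laws, and so they are mutually singular. They give positive probability to the same finite words, and $Q_a(G)/Q_b(G)$ is unbounded over such words $G$. Padding a word with sets $G_i=\mathbb R$, Lemma 1 gives $\limsup_m\ell^{m-1}e_m\le\sqrt{Q_b(G)/Q_a(G)}$. This bound is arbitrarily small. ∎

*Proof of Theorem 2(iii).* Standardize the signal. Let $\phi$ be the standard normal density and $\sigma_t^2=1-\lambda^{2t}$. Given $s(0)=z$, the density of $s(\tau_1)$ at $\lambda^nz$ is
$$\sum_{t\ge1}\kappa(1-\kappa)^{t-1}\sigma_t^{-1}\phi\big((\lambda^n-\lambda^t)z/\sigma_t\big).$$
As $z\to\infty$, only the term $t=n$ survives. The joint densities are continuous. Hence small intervals $G_0$ and $G_1$ make $Q_a(G)/Q_b(G)$ arbitrarily close to $\ell^{-1}((1-a)/(1-b))^{n-1}$. Apply Lemma 1 with $m=3$ and let $n\to\infty$. ∎

## 4. Theoretical Limit of Decision Making Using Correlated Time Series

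We now consider an arbitrary decision-maker driven by the two-level signal.

We may assume that every state can follow every state, at either signal level. Indeed, after each play, reset the state with probability $\eta$ to a distribution of full support. The new stationary law of the nodes is $\eta\sum_t(1-\eta)^t\pi^{(t)}$, where $\pi^{(t)}$ is the law at time $t$ of the original chain started from that distribution. Let the reset distribution tend to the original initial law, and then let $\eta\to0$. This recovers the original long-run frequencies.

A *pair* $P=(P_0,P_1)$ lists a quantity in the two environments. Its entries will be both positive or both zero, and arithmetic is componentwise. The *score* of a nonzero pair is $\log(P_1/P_0)$. The score of a sum lies between the least and greatest scores of its nonzero terms. Let $u(x)$ be the score of the stationary probability $\pi(x)$ of node $x$. Order these scores as $u_1\le\dots\le u_n$, where $n=2m$.

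As in [6],
$$u_n-u_1\le2H\quad\Longrightarrow\quad\text{error}\ge1/(1+e^H).\tag{6}$$
To see this, let $E_\theta$ be the error in environment $\theta$, and let $E$ be their mean. Then $1-E_1\le e^{u_n}E_0$ and $1-E_0\le e^{-u_1}E_1$. Multiplying gives $1-2E\le(e^{2H}-1)E_0E_1\le(e^{2H}-1)E^2$, so $1-E\le e^HE$.

Call a pair $f$ *admissible* if it is the probability, at a given node, that the next state lies in a given set.

**Lemma 2.** *Every admissible pair satisfies*
$$f_1-kf_0\le b-ka\qquad(1\le k\le\ell).\tag{7}$$
*In particular, $f_1-f_0\le\Delta$ and $f_1\le\ell f_0$. If $\lambda\le0$, then also*
$$f_1(1-\varepsilon f_0)\le\rho f_0(1-\varepsilon f_1).\tag{8}$$
*The same inequalities hold with $f_0$ and $f_1$ exchanged.*

*Proof.* The pair is a convex combination of $(0,0)$, $(1,1)$, $(a,b)$, $(1-b,1-a)$ and their mirror images. Inequality (7) holds at these points because $1-b\ge a$.

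Inequality (8) describes the region below the concave curve $f_1=\rho f_0/(1+(\rho-1)\varepsilon f_0)$, so it suffices to check the same points. It can be written as $f_1-f_0\le(\rho-1)f_0(1-\varepsilon f_1)$. This is clear if $f_1\le f_0$, and it is an equality at $(a,b)$. At $(1-b,1-a)$, the left side is the same and $f_0(1-\varepsilon f_1)$ is larger by $(1-\varepsilon)(1-a-b)\ge0$. ∎

A *flow* assigns a pair $\Phi(x,y)$ to distinct nodes $x,y$, so that inflow equals outflow at each node and the nonzero edges form a strongly connected graph. We write $\Phi(x,Z)=\sum_{y\in Z}\Phi(x,y)$. The next lemma sharpens the bound of [6], which is the case $R=2L$.

**Lemma 3.** *Let $L\le R\le2L$, and suppose that a flow has the following properties.*

*(a) The score of each nonzero $\Phi(x,y)$ is within $L$ of $u(x)$.*

*(b) Whenever the nodes other than $x$ are divided into two sets that both receive flow from $x$, the scores of these two flows differ by at most $R$.*

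*Then $u_k-u_j\le2L+(k-j-1)R$ for all $j<k$.*

*Proof.* Number the nodes in order of score. Let $W_i$ be the score of the flow from $\{1,\dots,i\}$ to its complement, which equals the reverse flow. By (a),
$$u_{i+1}-L\le W_i\le u_i+L.$$
For $2\le i\le n-1$, at least one of the following holds:
$$W_i\le W_{i-1}+R,\qquad W_i\le u_{i-1}+L,\qquad u_{i+1}\le W_{i-1}+L.\tag{9}$$
Indeed, if the second fails, all flow from nodes below $i$ has score less than $W_i$. So the upward flow from $i$ is nonzero and has score at least $W_i$. Likewise, if the third fails, the downward flow from $i$ is nonzero and has score at most $W_{i-1}$. If both fail, (b) gives the first.

Put $H_i=u_j+L+(i-j)R$. We prove by induction, for $j\le i\le n-1$, that
$$u_i\le H_{i-1}+L,\quad\text{and either}\quad W_i\le H_i\quad\text{or}\quad u_{i+1}\le H_{i-1}+L.\tag{10}$$
For $i=j$, this follows from $R\le2L$ and $W_j\le u_j+L$. Either alternative in (10) gives $u_{i+1}\le H_i+L$. This is the assertion of the lemma for $k=i+1$, and it is also the first part of (10) for $i+1$.

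It remains to prove the second part for $i+1\le n-1$. If $u_{i+1}\le H_{i-1}+L$, then $W_{i+1}\le H_{i-1}+2L\le H_{i+1}$. Otherwise $W_i\le H_i$, and we apply (9) at $i+1$. Its three cases give, respectively, $W_{i+1}\le H_{i+1}$, $W_{i+1}\le u_i+L\le H_{i+1}$, and $u_{i+2}\le H_i+L$. ∎

For an i.i.d. signal, $M(t)$ alone is a Markov chain whose transition probabilities satisfy (7). Lemma 3 with $n=m$ and $R=2L$, together with (6), gives the lower bound in Theorem 2(i). Lemma 1 with all $G_i=\mathbb R$ gives the upper bound. This also settles the lower bounds in Theorem 1 for $\lambda=0$.

**[CASE 1] Negative autocorrelation**

By equation (2), $\pi$ is stationary for the matrix $P=((1-\varepsilon)I+\varepsilon F)J$. This matrix always reverses the signal, so its diagonal is zero. The flow $\Phi(x,y)=\pi(x)P(x,y)$ satisfies (a) by Lemma 2.

Let $\bar x$ be the node with the same state as $x$ and the opposite signal. In a division as in (b), the set not containing $\bar x$ receives $\pi(x)\varepsilon f$ with $f$ admissible. Because the diagonal is zero, the other set receives exactly $\pi(x)(1-\varepsilon f)$. By (8), property (b) holds with $R=\log\rho$. Also $L\le R\le2L$, since $(1-a)/(1-b)\le b/a$.

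Lemma 3 gives $u_n-u_1\le2L+(2m-2)R$, and (6) yields $e_m\ge1/(1+\ell\rho^{m-1})$.

Now suppose that all four conditional errors are at most $E<1/2$, and put $H=\log((1-E)/E)$. Each signal level has probability $1/2$ in both environments. Hence each level contains a node of score at least $H$ and a node of score at most $-H$. It follows that
$$2H\le u_{n-1}-u_2\le2L+(2m-4)R.$$
Thus $E\ge1/(1+\ell\rho^{m-2})$, which completes Theorem 1(i).

**[CASE 2] Positive autocorrelation**

By equation (3), we obtain a flow by setting $\Phi(x,\bar x)=c\pi(x)$, and $\Phi(x,y)=\pi(x)F(x,y)$ for $y\ne x,\bar x$. It satisfies (a). The two flows in (b) are $\pi(x)f$ and $\pi(x)(c+f')$, with $f$ and $f'$ admissible.

Inequality (7) with $k=(c+b)/(c+a)$ shows that the score of $c+f'$ is at most $\log k$ in absolute value. So Lemma 3 applies with $R=\log\bar\rho$, and (6) completes Theorem 1(iii).

**[CASE 3] Weak positive autocorrelation**

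Let $0<\lambda\le1/10$, and keep the flow of CASE 2. By (6), it suffices to prove
$$u_n-u_1\le2m\log\rho.\tag{11}$$
We treat the two nodes of each state together. We assign a set of real numbers to each state, show that these sets cover $(u_1,u_n)$ up to finitely many points, and bound the measure of their union.

Name the nodes of state $j$ as $x_j,y_j$, so that $d_j=u(y_j)-u(x_j)\ge0$. Put
$$I_j=[u(x_j)-L,\ u(y_j)+L].$$
Call $j$ *narrow* if $d_j\le L/2$, and *wide* otherwise. Give every node a *mark*. In a narrow state, the mark of a node is its score. In a wide state, the marks of $x_j$ and $y_j$ are the left and right endpoints of $I_j$.

For a pair $P$, write $\langle P\rangle_w=P_1-e^wP_0$. For $w$ not a mark, let $Z$ be the set of nodes with marks above $w$, and define
$$q_j(w)=\sum_{x\in\{x_j,y_j\}\cap Z}\langle\Phi(x,Z^c)\rangle_w-\sum_{x\in\{x_j,y_j\}\setminus Z}\langle\Phi(x,Z)\rangle_w .$$
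Flow balance gives $\sum_jq_j(w)=0$. Call $j$ *active at $w$* if it sends nonzero flow across this cut and $q_j(w)\le0$. For $w\in(u_1,u_n)$, some flow crosses the cut, so some state is active.

*Step 1. If $w\notin I_j$ or $j$ is wide, then $q_j(w)\ge0$ and $j$ is not active.*

If $w$ is below $I_j$, both nodes lie in $Z$, and all their outgoing flow has score greater than $w$. This gives the claim. The case of $w$ above $I_j$ is symmetric.

Let $j$ be wide and let $w$ be inside $I_j$. Write $X=\pi(x_j)$, $Y=\pi(y_j)$ and $d=d_j$. Then
$$q_j(w)=\langle(c+\beta')Y\rangle_w-\langle(c+\alpha)X\rangle_w\tag{12}$$
for admissible pairs $\alpha,\beta'$. With these pairs held fixed, the right side is affine in $e^w$. It suffices to show that it is positive at both ends of $I_j$.

At the right end, $\langle\alpha X\rangle_w\le0$ and $\langle(1-\beta')Y\rangle_w\le0$. The expression is therefore at least
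$$(c+1)\langle Y\rangle_w-c\langle X\rangle_w=cX_1(\ell e^d-1)-(c+1)Y_1(\ell-1).$$
At the left end, it is similarly at least
$$c\langle Y\rangle_w-(c+1)\langle X\rangle_w=e^w\big[cY_0(\ell e^d-1)-(c+1)X_0(\ell-1)\big].$$
Since $\pi=(\pi F)K$, both $X_\theta/Y_\theta$ and its reciprocal are at most $(1-\mu)/\mu=(c+1)/c\le11/9$. Moreover, $\ell e^d-1>\ell^{3/2}-1\ge\frac32(\ell-1)$. As $(11/9)^2<3/2$, both expressions are positive.

*Step 2. Call a narrow state $j$ isolated if $I_j$ contains no mark of another state. An isolated state is active on a set of measure at most $2\log\rho$.*

Use $X,Y,d$ as above. If $d=0$, then $I_j$ has length $2L$ and the claim follows. Assume $d>0$. Let $\alpha$ and $\beta$ be the probabilities under $F$ of moving from $x_j$ to nodes marked above and below $I_j$, respectively. Define $\alpha'$ and $\beta'$ in the same way for $y_j$.

Let $u(x_j)<w<u(y_j)$. Any other narrow state $k$ has both marks on one side of $I_j$, so $w\notin I_k$. By Step 1, all other states have $q_k(w)\ge0$. Hence the right side of (12) is nonpositive. By continuity, this also holds at $w=u(x_j)$ and $w=u(y_j)$.

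Divide all stationary probabilities and flows componentwise by $X$, which only translates their scores. Now $X=(1,1)$ and $Y_1=e^dY_0$. Put
$$D=Y_1-Y_0,\qquad\xi=(\alpha_1-\alpha_0)^+/\Delta,\qquad\zeta=(\beta_0'-\beta_1')^+/\Delta.$$
By Lemma 2, $\xi,\zeta\in[0,1]$, $\alpha_0\ge\xi a$ and $\beta'_1\ge\zeta a$. The inequalities at $w=0$ and $w=d$ read
$$(c+\beta_1')D\le(\alpha_1-\alpha_0)+(\beta_0'-\beta_1')Y_0,$$
$$(c+\alpha_0)D\le(\alpha_1-\alpha_0)Y_0+(\beta_0'-\beta_1')Y_0Y_1.$$
Together with $e^d\le\ell$, they give
$$(c+\zeta a)D\le\Delta(\xi+\zeta Y_0),\qquad(c+\xi a)D\le\Delta Y_0(\xi+\zeta Y_1),\qquad aD\le\Delta Y_0.$$
Add these three with weights $1$, $1$ and $(1-\xi)(1-\zeta)$. The left side becomes $(2c+a+\xi\zeta a)D$, so
$$(2c+a)D\le\Delta(\xi+Y_0+\xi\zeta Y_0+\zeta Y_0Y_1)\le\Delta(\xi+Y_0)(1+\zeta Y_1).\tag{13}$$
Define
$$k_+=\ell\,\frac{\xi+Y_1}{\xi+Y_0},\qquad k_-=\ell\,\frac{1+\zeta Y_0}{1+\zeta Y_1}.$$
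By (13),
$$\frac{k_+k_-}{\ell^2}=1+\frac{(1-\xi\zeta)D}{(\xi+Y_0)(1+\zeta Y_1)}\le1+\frac{\Delta}{2c+a}=\frac{\rho^2}{\ell^2}.$$
It remains to show that $j$ is active only in $[-\log k_-,\log k_+]$. Both $k_+e^{-d}$ and $k_-$ lie in $[1,\ell]$, so this interval contains $[0,d]$.

From the bounds on $\alpha$, and from (7) applied to $\alpha'$ with $k=k_+e^{-d}$,
$$\alpha_1-k_+\alpha_0\le\xi(b-k_+a),\qquad\alpha_1'Y_1-k_+\alpha_0'Y_0\le bY_1-k_+aY_0.$$
The right sides sum to zero. Thus $\alpha X+\alpha'Y$, if nonzero, has score at most $\log k_+$. For $w\in I_j$ with $w>d$, we have $q_j(w)=-\langle\alpha X+\alpha'Y\rangle_w$. Activity there requires $w\le\log k_+$.

In the same way,
$$\beta_0-k_-\beta_1\le b-k_-a,\qquad\beta_0'Y_0-k_-\beta_1'Y_1\le\zeta(bY_0-k_-aY_1),$$
and the right sides again sum to zero. Thus $\beta X+\beta'Y$, if nonzero, has score at least $-\log k_-$. For $w\in I_j$ with $w<0$, we have $q_j(w)=\langle\beta X+\beta'Y\rangle_w$. Activity there requires $w\ge-\log k_-$.

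*Step 3. The states that are not isolated cover measure at most $2L$ each, on average.*

Join two narrow states if their segments $[u(x_j),u(y_j)]$ are at distance at most $L$. Equivalently, the interval $I_j$ of one contains a mark of the other. For a connected component with $r\ge2$ states, the union of the intervals $I_j$ has length at most
$$rL/2+(r-1)L+2L\le2rL.$$

Now consider a narrow state that is joined to no other but is not isolated. Its interval has length at most $2L+L/2$ and contains a mark of a wide state. Charge the excess $L/2$ to that mark.

The segments that charge one mark are within distance $L$ of it and are more than $L$ apart from each other. So there are at most two of them. A wide state has two marks and is therefore charged at most $2L$. By Step 1, it is never active itself.

Since $L\le\log\rho$, Steps 2 and 3 prove (11). This completes Theorem 1. ∎

## 5. Evaluation

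Theorem 1 lets us compare the two signs of autocorrelation without reference to an update rule.

**Corollary.** *For all $0<p'<p<1$, the optimal exponent increases strictly as $\lambda$ decreases from $0$ to $-1$. For $0<\lambda\le1/10$, its gain over the i.i.d. exponent $L$ is more than three times as large at $-\lambda$ as at $\lambda$. As $\lambda\downarrow0$,*
$$\log\rho(-\lambda)=L+2\Delta\lambda+O(\lambda^2),\qquad\log\rho(\lambda)=L+\tfrac12\Delta\lambda+O(\lambda^2).$$

*Proof.* The monotonicity and the expansions follow from (1). The same formula gives $\log\rho(-\lambda)-L\ge2\Delta\lambda/(1+\lambda)$ and $0<\log\rho(\lambda)-L\le\Delta\lambda/(2-2\lambda)$. The ratio is at least $4(1-\lambda)/(1+\lambda)>3$. ∎

Thus the reversal at $P_A+P_B=1$ found in [4] is a property of the rule studied there. The optimal exponent shows no such reversal for weak correlation.

On the line $P_A+P_B=1$, we have $\bar\rho(\lambda)=\rho(-\lambda)$ for all $0<\lambda<1$. There, $\lambda=-1$ gives the largest exponent among all $\lambda\in[-1,1)$, namely twice the Cover–Hellman exponent. Away from that line, strong positive autocorrelation can be more accurate. For $(p,p')=(0.9,0.7)$, the achievable value $\rho(\lambda)$ tends to $3^{3/2}$ as $\lambda\to1$, whereas $\rho(-1)=27/7$.

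The two signs act through different mechanisms. With a negatively correlated signal, a negative test is likely to be followed by a test for the other machine. The signal thereby retains evidence that the threshold did not record. At $\lambda=-1$, the rule is essentially Wald's sequential comparison of paired observations [13]. In the one-way rule, a positively correlated signal instead serves to measure waiting times.

For negative autocorrelation, the gain in accuracy is also a gain in speed.

**Proposition.** *Let $-1\le\lambda\le0$. Run the threshold rule on the levels $-N,\dots,N$ from $0$, and stop at the first edge reached, choosing the machine of that edge. Let $N$ be the least value for which this choice is wrong with probability at most $\omega$. As $\omega\to0$, the expected number of plays is*
$$(2+o(1))\,\frac{\log(1/\omega)}{\Delta\log\rho(\lambda)}.$$

*Proof.* By symmetry, let $\theta=1$. Denote the threshold by $T(t)$, and extend the signal to time $-1$. Put $k(\downarrow)=1-\varepsilon a$ and $k(\uparrow)=1-\varepsilon b$. Then
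$$(1-b+b/\rho)k(\downarrow)=k(\downarrow)-\Delta,\qquad(1-a+a\rho)k(\uparrow)=k(\uparrow)+\Delta.$$
Since $\mu(2-\varepsilon)=1$, averaging these two values with $K$ returns $k$. So $\rho^{T(t)}k(s(t-1))$ is a martingale. Optional stopping shows that the wrong edge $N$ is reached with probability $\Theta(\rho^{-N})$.

Let $\sigma(t)$ be $+1$ at level $\uparrow$ and $-1$ at level $\downarrow$. Given the past and $s(t)$, the mean increment of $T$ is $-\Delta/2+(a+b)\sigma(t)/2$. Hence
$$T(t)+\frac{\Delta t}2+\frac{\lambda(a+b)}{2(1-\lambda)}\,\sigma(t-1)$$
is also a martingale, and the expected stopping time is $2N/\Delta+O(1)$. Finally, $N=\log(1/\omega)/\log\rho+O(1)$. ∎

At equal high reliability, this rule is therefore faster than with an i.i.d. two-level signal by the factor $\log\rho(\lambda)/L$. Table 1 evaluates equation (1) for the three environments of [3].

Table 1: The optimal per-state factor $\rho(\lambda)$, and the acceleration of the threshold rule at $\lambda=-1$.

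| $(p,p')$ | $\lambda=-1$ | $-0.5$ | $-0.1$ | $0$ | $0.1$ | Acceleration |
|---|---|---|---|---|---|---|
| (0.9, 0.3) | 21 | 12.25 | 7.875 | 7 | 7.227 | 1.56 |
| (0.6, 0.5) | 1.5 | 1.375 | 1.275 | 1.25 | 1.257 | 1.82 |
| (0.9, 0.7) | 3.857 | 3.5 | 3.115 | 3 | 3.033 | 1.23 |

## 6. Conclusion

We determined the best error exponent of any finite-memory decision-maker driven by the two-level Markov signal, for two slot machines and $-1\le\lambda\le1/10$. For negative autocorrelation, a threshold rule attains this exponent, and it approaches the exact optimum when accuracy is required at both signal levels. Weak negative autocorrelation is worth more than equally weak positive autocorrelation for every pair of reward probabilities. More generally, any temporal dependence in a stationary ergodic signal overcomes the Cover–Hellman limit once there are enough states.

Several questions remain. For $1/10<\lambda<1$, our bounds do not match, and we do not claim that $1/10$ is where equation (1) stops being optimal. The one-way rule relies on rare transitions, so its guarantees, including the three-state Gaussian result, concern long-run accuracy and not speed. The corresponding limits for a finite horizon and for more than two arms are left open.
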